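# On the Limits of Martingale Posteriors with Bayes-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Holmes showed that a near-Bayes optimal point estimator can recover the Bayesian posterior by being refitted on its own samples. For exponential families their guarantee reaches sample sizes $n$ well below the dimension $d$, subject to a transport inequality that is hard to verify. We determine what survives without that inequality. Over all exponential families with a statistic in the unit ball and all conjugate priors, the worst-case squared Wasserstein error of the resulting martingale posterior has exact order $n^{-1}\min\{1,d/n\}$. The lower bound uses an algorithm that is exactly Bayes optimal, an exact martingale, and linear in the data. When $d\gg n$, it can report a vanishing fraction of the posterior variance. The upper bound holds for every dataset and needs no condition on the Fisher information.

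## 1 Introduction

A martingale posterior (MP) turns a point estimator into a distribution. One repeatedly samples an observation from the fitted model and refits, and then reports the law of the limiting estimate [1, 2]. Wang and Holmes [3] proved that if the estimator is stable and nearly Bayes optimal for a prior $\pi$, this law approximates the posterior under $\pi$. The error is of smaller order than the posterior's spread.

One of their assumptions concerns the model rather than the algorithm. It asks that

$$W_2^2(p_\theta,p_{\theta'})\le C_\Theta\|\theta-\theta'\|^2\quad\text{or}\quad W_2^2(p_\theta,p_{\theta'})\le C_\Theta\|\theta-\theta'\|.\tag{T}$$

Their first example is a running average in an exponential family with a conjugate prior [3, §3.2.1]. There the other assumptions are easy to check, and the conclusion extends to $\sqrt d\lesssim n\lesssim d$. They single out (T) as the difficulty and verify it in special cases.

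How far can the guarantee be pushed without (T)? We show that the boundary is $n\asymp d$, and we find the exact rate. For every family with a statistic in the unit ball, the MP of the Bayes estimator is within squared distance $O(d/n^2)$ of the conjugate posterior. We construct families that attain this rate for $d\le n$ and have posterior variance of order $1/n$. For $d\gg n$ we construct families in which the MP is asymptotically no better than a point mass. Hence no assumption on excess risk, however strong, can replace (T) in the pre-asymptotic regime.

§2 gives the background, §3 the results, and §4 concludes. Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Background

**Notations.** Norms are Euclidean, and $W_2$ is the 2-Wasserstein distance. We write $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, which is at most $\mathrm{KL}(p\|q)$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\asymp$ are absolute.

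**Exponential families.** We identify an observation with its sufficient statistic. Let $\mu$ be a finite measure on $\mathbb R^d$ whose support is bounded and lies in no hyperplane. Put $A(\eta)=\log\int e^{\eta\cdot z}\mu(dz)$. Then $\nabla A$ is a bijection from $\mathbb R^d$ onto the interior $\Theta$ of the convex hull of the support. Denote its inverse by $\eta(\theta)$. The law

$$p_\theta(dz)=e^{\eta(\theta)\cdot z-A(\eta(\theta))}\mu(dz)$$

has mean $\theta$, and we write $V(\theta)$ for its covariance. With $\varphi$ the convex conjugate of $A$,

$$\mathrm{KL}(p_{\theta'}\|p_\theta)=\varphi(\theta')-\varphi(\theta)-\eta(\theta)\cdot(\theta'-\theta).\tag{1}$$

**Conjugate priors.** For $\theta\in\Theta$ and $t>0$, let $\Pi_{\theta,t}$ be the law of $\theta_*=\nabla A(\eta)$ when $\eta$ has density proportional to $e^{t(\eta\cdot\theta-A(\eta))}$ [4]. This density decays exponentially, and integration by parts gives

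$$\mathbb E\theta_*=\theta,\qquad \operatorname{Cov}(\theta_*)=\frac{\mathbb EV(\theta_*)}t,\qquad \mathbb E\big[\mathrm{KL}(p_{\theta_*}\|p_\theta)+\mathrm{KL}(p_\theta\|p_{\theta_*})\big]=\frac dt.\tag{2}$$

For the last identity, note that the bracket equals $(\eta-\eta(\theta))\cdot(\nabla A(\eta)-\theta)$.

Under the prior $\pi=\Pi_{\theta_\pi,\alpha}$, the posterior, its mean and the Bayes risk are

$$\pi_n=\Pi_{\bar\theta_n,n+\alpha},\qquad \bar\theta_n=\frac{\alpha\theta_\pi+\sum_{i\le n}z_i}{n+\alpha},\qquad \varepsilon_n^2=\frac{\mathbb E_\pi\operatorname{tr}V(\theta_*)}{n+\alpha}.$$

**Martingale posteriors.** Starting from $\theta_0=\theta$, let

$$\theta_k=\theta_{k-1}+\frac{\hat z_k-\theta_{k-1}}{t+k},\qquad \hat z_k\sim p_{\theta_{k-1}}.\tag{3}$$

This is a bounded martingale. Let $Q_{\theta,t}$ be the law of its limit. The MP of the Bayes estimator is $Q_n=Q_{\bar\theta_n,n+\alpha}$. The MP of the sequential maximum likelihood estimator (MLE) is $Q_n^{\rm ML}=Q_{\bar z_n,n}$, where $\bar z_n$ is the sample mean. If $\bar z_n\notin\Theta$, we take $Q_n^{\rm ML}$ to be the point mass at $\bar z_n$.

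## 3 Martingale Posteriors without a Transport Assumption

### 3.1 Setup and Main Result

In this section $\mu$ is supported in the unit ball. Expectations over data are under the prior predictive distribution. As in [3], the goal is $\mathbb EW_2^2(Q_n,\pi_n)\ll\varepsilon_n^2$. The point mass at $\bar\theta_n$, which reports no uncertainty, has error exactly $\varepsilon_n^2$.

**Theorem 1** (upper bound; proof in App. B.3).

*(i) For all $\theta\in\Theta$ and $t>0$, both $Q_{\theta,t}$ and $\Pi_{\theta,t}$ are within squared $W_2$ distance $Ct^{-1}\min\{1,d/t\}$ of $\mathcal N(\theta,V(\theta)/t)$. In particular, for every conjugate prior and every dataset,*

$$W_2^2(Q_n,\pi_n)\lesssim n^{-1}\min\{1,d/n\}.$$

*(ii) Let $\pi$ be any prior on $\Theta$, with posterior $\pi_n$. Let $\hat\theta_n$ be any $\Theta$-valued estimator and $a\ge0$. Continue it on real data by $\hat\theta_{j+1}=\hat\theta_j+(z_{j+1}-\hat\theta_j)/(j+1+a)$, and let $e_j^2$ be the excess of its mean squared error over the Bayes risk. Then*

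$$\mathbb EW_2^2(Q_{\hat\theta_n,n+a},\pi_n)\lesssim\frac d{n^2}+\frac{\mathbb EH^2(p_{\hat\theta_n},p_{\theta_*})}n+\Big(\sum_{j\ge n}\frac{e_j}j\Big)^2.$$

**Theorem 2** (lower bound; proof in App. B.5). *There is an absolute constant $n_0$ such that the following holds for all $n,d\ge n_0$. For each statement below, there are a $d$-dimensional family and a conjugate prior, with $\alpha=1$ and $\varepsilon_j^2\asymp1/j$ for all $j\ge1$, that satisfy it.*

*(i) $\mathbb EW_2^2(Q_n,\pi_n)\gtrsim\min\{1,d/n\}\,\varepsilon_n^2$.*

*(ii) $\mathbb E\operatorname{tr}\operatorname{Cov}(Q_n)\lesssim\sqrt{n/d}\;\varepsilon_n^2$, and hence $\mathbb EW_2^2(Q_n,\pi_n)\ge\big(1-C(n/d)^{1/4}\big)\varepsilon_n^2$.*

Together the theorems give, for $n,d\ge n_0$,

$$\sup_{\mu,\ \text{conjugate }\pi}\ n\,\mathbb EW_2^2(Q_n,\pi_n)\ \asymp\ \min\{1,d/n\}.$$

The examples in Theorem 2 meet every assumption of [3] except (T), with absolute constants. The update is an exact martingale and its excess risk is zero. It is affine in $(\theta,z)$ with step size $1/(j+2)$, which gives both stability conditions on the algorithm. The remaining scale conditions follow from $\varepsilon_j^2\asymp1/j$. The lower bounds come from a deficit of variance, so they also hold if the MP is truncated at a finite horizon.

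Theorem 1 gives relative error $O(d/n)$ whenever $\mathbb E_\pi\operatorname{tr}V\gtrsim1$. Its bound applies, for example, to Ising and exponential random graph models at any temperature. The main ingredient is the following fact, which does not involve the radius of the support. We state it for arbitrary batch sizes, as used in [3, Algorithm 1].

**Proposition 3** (proof in App. B.1). *Let $\theta_0\in\Theta$, and let $0<t_0<t_1<\cdots$ have integer increments. Obtain $t_k\theta_k$ by adding $t_k-t_{k-1}$ independent draws from $p_{\theta_{k-1}}$ to $t_{k-1}\theta_{k-1}$. Then for every $k$,*

$$\mathbb E\,\mathrm{KL}(p_{\theta_k}\|p_{\theta_0})\le(4\log2)\,\frac d{t_0}\le\frac{3d}{t_0}.$$

### 3.2 Examples

#### 3.2.1 A Funnel That Defeats the Bayes Estimator

The posterior mean of $\theta$ corresponds to the posterior *mode* of $\eta$. Theorem 2 exploits the gap between the mode and the bulk of the posterior.

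The first coordinate of an observation is a truncated Gaussian whose precision is proportional to a parameter $s\in[0,1]$. Another $d-2$ natural parameters are effectively confined to $[-(1-s),1-s]$. Volume pushes the posterior towards $s=0$, while the mode sits at the apex $s=1$. The fitted model therefore has the optimal mean but generates data with too little variance. Appendix B.4 shows how to realise the confinement in a full, unconstrained exponential family.

#### 3.2.2 Sequential MLE

The Hellinger term in Theorem 1(ii) cannot be dropped. In particular, the prior's pseudo-observation in $Q_n$ matters, although removing it increases the risk by only a factor $1+\alpha/n$.

**Proposition 4** (proof in App. B.6). *For every $n$ there are a family with $d=4$ and a conjugate prior, with $\alpha=1$ and $\varepsilon_n^2\asymp1/n$, such that $\mathbb E\operatorname{tr}\operatorname{Cov}(Q_n^{\rm ML})\lesssim\varepsilon_n^2/n$.*

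## 4 Conclusion

For the Bayes estimator in bounded conjugate exponential families, the transport assumption can be removed uniformly exactly when $n\gg d$. In the regime $\sqrt d\lesssim n\ll d$ it is essential: without it, an optimal and stable algorithm can lose almost all of the posterior variance.

# Appendix

## A Additional Discussions

### A.1 Limitations and Future Work

The lower bounds are worst-case statements. The families are artificial and depend on $n$ and $d$. For a model that satisfies (T) with a dimension-free constant, the theorem of [3] still applies when $n\ll d$, where Theorem 1 gives nothing.

Our upper bound is normalised by the radius of the statistic. We do not treat unbounded statistics, or algorithms other than running averages.

### A.2 Related Work

The closest result is [3, §3.2.1]. Its general sufficient condition requires a bounded statistic and two-sided bounds on the Fisher information. Since $\operatorname{tr}V\le\sup\|z\|^2$, these bounds cannot all be uniform in $d$.

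Fong and Yiu [5] prove a Bernstein–von Mises theorem for parametric MPs in a fixed regular model. Frazier and Wang [6] study miscalibration when the predictive model does not match the data distribution. In our examples both the model and the prior are correct.

Gaussian approximations to exponential family posteriors in [7, 8] depend on derivatives of the log-likelihood. The total variation bounds in [8] require $n\gg d^2$. Theorem 1(i) concerns a different metric, namely $W_2$ for the mean parameter, and needs only $n\gg d$.

Refitting on accumulated synthetic data is studied asymptotically in [9], and under smoothness and Fisher information assumptions in [10]. Proposition 3 needs neither and is uniform in the number of rounds. It bounds the drift from the initial fit, not the error of that fit.

Several techniques are borrowed. The telescoping identity in B.1 is from online density estimation [11], and the shrinking argument there follows [12]. Lemma 5 adapts the replacement scheme of Zhai [13] from independent summands to martingales. The mechanism of Theorem 2 is the familiar failure of a joint mode in a funnel [15]. That of Proposition 4 goes back to Bahadur [16].

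## B Deferred Proofs

### B.1 Proof for Proposition 3

By translating and tilting, assume $\theta_0=0$ and $\mu=p_0$. Then $A\ge0$ and $\varphi(\theta)=\mathrm{KL}(p_\theta\|p_0)$. Each $\theta_k$ ranges over a compact subset of $\Theta$, so all the quantities below are integrable.

Put $D_i=\mathrm{KL}(p_{\theta_i}\|p_{\theta_{i-1}})$. By (1) and the martingale property,

$$\mathbb E\theta_k=0,\qquad \mathbb E\varphi(\theta_k)=\sum_{i\le k}\mathbb ED_i.\tag{4}$$

The conditional log-density of batch $i$, relative to the product of copies of $\mu$, is

$$\eta(\theta_{i-1})\cdot(t_i\theta_i-t_{i-1}\theta_{i-1})-(t_i-t_{i-1})A(\eta(\theta_{i-1}))=t_i\varphi(\theta_i)-t_{i-1}\varphi(\theta_{i-1})-t_iD_i.$$

Let $Z(t,\theta)=\int e^{t(\eta\cdot\theta-A(\eta))}d\eta$. Under the prior $\Pi_{0,t_0}$, the marginal density of the first $k$ batches is $Z(t_k,\theta_k)/Z(t_0,0)$. The KL divergence from their actual law to this marginal is nonnegative, so

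$$\mathbb E\Big[\log\frac{Z(t_k,\theta_k)}{Z(t_0,0)}-t_k\varphi(\theta_k)+\sum_{i\le k}t_iD_i\Big]\le0.\tag{5}$$

In $Z(t_k,\theta_k)$, substitute $\eta=(1-\lambda)\eta(\theta_k)+\lambda h$ with $\lambda=t_0/(2t_k)$. Convexity of $A$ gives

$$Z(t_k,\theta_k)\ge\lambda^de^{(t_k-t_0/2)\varphi(\theta_k)}\int e^{(t_0/2)(h\cdot\theta_k-A(h))}dh.$$

Let $\bar h$ be the mean of the density $e^{-t_0A}/Z(t_0,0)$. By $A\ge0$ and Jensen's inequality, the last integral is at least $Z(t_0,0)e^{t_0\bar h\cdot\theta_k/2}$. Inserting this into (5) and using (4),

$$\sum_{i\le k}(t_i-t_0/2)\,\mathbb ED_i\le d\log(2t_k/t_0)\qquad\text{for all }k.$$

Therefore

$$\sum_i\mathbb ED_i=\int_{t_0}^\infty\frac{\sum_{i:t_i\le u}(t_i-t_0/2)\mathbb ED_i}{(u-t_0/2)^2}\,du\le\frac{2d}{t_0}\int_2^\infty\frac{\log v}{(v-1)^2}\,dv=(4\log2)\frac d{t_0}.$$

The claim follows from (4). ∎

### B.2 A Martingale Central Limit Theorem

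**Lemma 5.** *Let $p$ be a law on the unit ball of $\mathbb R^d$ with covariance $V$. Let $(z_k)$ be adapted to $(\mathcal F_k)$. Suppose the law $q_k$ of $z_k$ given $\mathcal F_{k-1}$ satisfies $q_k\ll p$ and $\mathbb EH^2(q_k,p)\le h^2$ for all $k$. For $t>0$, put*

$$S=\sum_{k\ge1}\frac{z_k-\mathbb E[z_k\mid\mathcal F_{k-1}]}{t+k}.$$

*Then $W_2^2(S,\mathcal N(0,V/t))\lesssim t^{-1}\min\{1,h^2+d/t\}$.*

*Proof.* Both laws have second moment at most $1/t$. It therefore suffices to prove the bound $(h^2+d/t)/t$ when $t\ge2d$. Translate so that $p$ is centred and $\|z\|\le2$. Put $\Sigma=V+(16/t)I$, so that $\operatorname{tr}\Sigma\le9$.

**Step 1: trimming.** Let $f_k=dq_k/dp$, $f_k'=f_k1\{f_k\le4\}$ and $H_k=H(q_k,p)$. Pointwise comparison with $(\sqrt{f_k}-1)^2$ gives

$$q_k(f_k>4)\le4H_k^2,\qquad \|f_k'-1\|_{L^2(p)}\le3H_k.$$

Define the martingale differences

$$X_k=z_k1\{f_k(z_k)\le4\}-b_k,\qquad b_k=\int z(f_k'-1)\,dp.$$

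Then $\|b_k\|\le2$ and $\|X_k\|\le4$. By orthogonality of martingale increments, $S'=\sum_kX_k/(t+k)$ satisfies $\mathbb E\|S-S'\|^2\le16h^2/t$.

The conditional covariance of $X_k$ is

$$V_k=V+\int zz^\top(f_k'-1)\,dp-b_kb_k^\top\preceq4\Sigma.$$

The map $\psi\mapsto\Sigma^{-1/2}\int z\psi\,dp$ is a contraction from $L^2(p)$ to $\mathbb R^d$. Applying it to each column of the integral, and to $b_k$, yields

$$\|\Sigma^{-1/2}(V_k-\Sigma)\|_F\le12H_k+4\sqrt{d/t}.\tag{6}$$

**Step 2: one replacement.** Let $X$ be centred, with $\|X\|\le4$ and covariance $V'\preceq4\Sigma$. Let $G,G'\sim\mathcal N(0,\Sigma)$, with $X,G,G'$ independent, and let $\delta^2\le1/t$. We claim that

$$W_2^2(G+\delta X,G+\delta G')\lesssim\delta^4\big(\|\Sigma^{-1/2}(V'-\Sigma)\|_F^2+d/t\big).\tag{7}$$

We use Peyre's inequality [14]:

$$W_2(P,P')\le2\sup\Big\{\int\psi\,d(P-P'):\int\|\nabla\psi\|^2dP'\le1\Big\}.$$

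Here $P'=\mathcal N(0,(1+\delta^2)\Sigma)\ge e^{-1/4}\mathcal N(0,\Sigma)$, since $d\delta^2\le1/2$. At the cost of a constant, we may replace the constraint by $\mathbb E\|\nabla\psi(G)\|^2\le1$.

Choose coordinates with $\Sigma=\operatorname{diag}(\sigma_i)$. Expand $\psi=\sum_\kappa c_\kappa h_\kappa(\Sigma^{-1/2}\,\cdot)$ in orthonormal Hermite polynomials. Then

$$\mathbb E\|\nabla\psi(G)\|^2=\sum_\kappa c_\kappa^2\sum_i\frac{\kappa_i}{\sigma_i},\qquad \mathbb Eh_\kappa(\Sigma^{-1/2}G+\delta u)=\frac{\delta^{|\kappa|}u^\kappa}{\sqrt{\kappa!}}.$$

Both laws in (7) have densities in $L^2(\mathcal N(0,\Sigma))$. Put $U=\Sigma^{-1/2}X$ and let $N$ be standard Gaussian. By Cauchy–Schwarz and $(\sum_i\kappa_i/\sigma_i)^{-1}\le\sum_i\kappa_i\sigma_i$, the left side of (7) is at most a constant times

$$\sum_{\kappa\ne0}\frac{\delta^{2|\kappa|}}{\kappa!}\big(\mathbb EU^\kappa-\mathbb EN^\kappa\big)^2\sum_i\kappa_i\sigma_i.$$

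Degree one contributes zero. Degree two contributes $\delta^4\|\Sigma^{-1/2}(V'-\Sigma)\|_F^2$. For degrees $l\ge3$ we bound the $U$ and $N$ terms separately, using

$$\sum_{|\kappa|=l}\frac{(\mathbb EU^\kappa)^2}{\kappa!}\sum_i\kappa_i\sigma_i=\frac{\mathbb E[(U^\top\Sigma U')(U\cdot U')^{l-1}]}{(l-1)!},$$

where $U'$ is an independent copy of $U$.

- For $U$ we have $|U^\top\Sigma U'|\le16$, $\delta^2|U\cdot U'|\le1$ and $\mathbb E(U\cdot U')^2\le16d$. So degrees $l\ge3$ contribute $O(\delta^6d)$.
- For $N$, the same identity shows that the sum over all degrees is $\delta^4(1-\delta^4)^{-d/2-1}\operatorname{tr}\Sigma$. Degree two accounts for $\delta^4\operatorname{tr}\Sigma$, which leaves $O(\delta^8d)$.

This proves (7).

**Step 3: summation.** Take $G$ independent of everything else, and set

$$\omega_k^2=\sum_{l>k}(t+l)^{-2}\in\Big[\frac1{t+k+1},\frac1{t+k}\Big],\qquad Y_k=\sum_{l\le k}\frac{X_l}{t+l}+\omega_kG.$$

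For $k\ge1$, the number $\delta_k=1/((t+k)\omega_k)$ satisfies $\delta_k^2\le1/t$. Given $\mathcal F_{k-1}$, the laws of $Y_k$ and $Y_{k-1}$ are a common translate of those of $\omega_k(G+\delta_kX_k)$ and $\omega_k(G+\delta_kG')$. By (6), (7) and convexity of $W_2^2$,

$$W_2(Y_k,Y_{k-1})\lesssim(t+k)^{-3/2}\big(h+\sqrt{d/t}\big).$$

These terms sum to $O(t^{-1/2}(h+\sqrt{d/t}))$. Finally, $Y_k\to S'$ in $L^2$, and

$$W_2(Y_0,\mathcal N(0,V/t))\le4\omega_0\sqrt{d/t}+|\omega_0-t^{-1/2}|\lesssim\sqrt d/t.$$

The triangle inequality completes the proof. ∎

### B.3 Proof for Theorem 1

**(i)** For $Q_{\theta,t}$, apply Lemma 5 to (3) with $p=p_\theta$. Proposition 3 allows $h^2=3d/t$.

For $\Pi_{\theta,t}$, draw $\theta_*\sim\Pi_{\theta,t}$ and then $z_1,z_2,\ldots$ i.i.d. from $p_{\theta_*}$. By conjugacy,

$$m_k:=\mathbb E[z_{k+1}\mid z_{1:k}]=\frac{t\theta+\sum_{i\le k}z_i}{t+k}.$$

This converges to $\theta_*$ almost surely, so $\theta_*-\theta=\sum_k(z_k-m_{k-1})/(t+k)$. The conditional law of $z_k$ is $q_k=\mathbb E[p_{\theta_*}\mid z_{1:k-1}]$. By convexity of $H^2$ and (2),

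$$\mathbb EH^2(q_k,p_\theta)\le\mathbb EH^2(p_{\theta_*},p_\theta)\le d/t.$$

Lemma 5 applies again.

**(ii)** Let $\bar\theta_j$ be the posterior mean, so that $e_j^2=\mathbb E\|\hat\theta_j-\bar\theta_j\|^2$. We may assume $\sum_je_j/j<\infty$. Since $\hat\theta_j\to\theta_*$ almost surely,

$$\theta_*=\hat\theta_n+\sum_{j\ge n}\frac{z_{j+1}-\bar\theta_j}{j+1+a}+\sum_{j\ge n}\frac{\bar\theta_j-\hat\theta_j}{j+1+a}.$$

The last sum has $L^2$ norm at most $\sum_{j\ge n}e_j/j$. Conditionally on $z_{1:n}$, apply Lemma 5 to the first sum with $t=n+a$, $p=p_{\hat\theta_n}$ and $h^2=\mathbb E[H^2(p_{\theta_*},p_{\hat\theta_n})\mid z_{1:n}]$. Part (i) compares $Q_{\hat\theta_n,n+a}$ with the same Gaussian. Averaging over $z_{1:n}$ gives the claim. ∎

### B.4 A Common Construction

**A truncated Gaussian.** Let $g(\beta,\gamma)=\log\int_{-1}^1e^{\beta y-\gamma y^2}dy$. In this family, let $v(x,\gamma)$ be the variance of the member with mean $x$ and parameter $\gamma$. Then

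$$|\partial_\gamma g|\le1,\qquad|\partial_xv|\le2,\qquad-1\le\partial_\gamma v<0,\qquad v\le\frac1{2\gamma}\ \text{ for }\gamma>0.\tag{8}$$

Indeed, $\partial_xv$ is the third central moment divided by the variance. Also, $-\partial_\gamma v$ is the residual variance of $y^2$ after linear regression on $y$. The last bound is the Brascamp–Lieb inequality: a density $e^{-W}$ on an interval with $W''\ge2\gamma$ has variance at most $1/(2\gamma)$.

By continuity and compactness, there are a compact interval $I\subset(-1,1)$ and a constant $c_0>0$ with the following property.

**(P)** On $I\times[0,1]$ we have $v\ge c_0$ and $-\partial_\gamma v\ge c_0$. If $\gamma\in[0,1]$ and $\beta$ has density proportional to $e^{-g(\beta,\gamma)}$, the corresponding mean lies in $I$ with probability at least $c_0$.

**Realising a constraint.** Fix the following data:

- a compact polytope $B=\{\zeta\in\mathbb R^{d-1}:u_k\cdot\zeta\le b_k\text{ for all }k\}$ with nonempty interior, on which $s:=\zeta_1$ lies in $[0,1]$;
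- a finitely supported law $\nu$ on $\mathbb R^{d-1}$, with log-Laplace transform $L$;
- numbers $r>0$ and $\Lambda\in\mathbb R$.

For large $K$, put $\nu_K=\nu+\sum_ke^{-Kb_k}\delta_{Ku_k}$, and call the added atoms *walls*. Let $\mathbf e$ be the first basis vector of $\mathbb R^{d-1}$. Let $\mu_K$ be the image of $\mathrm{Leb}_{[-1,1]}\otimes\nu_K$ under $(y,\xi)\mapsto(y,\xi-ry^2\mathbf e)$.

The $u_k$ positively span $\mathbb R^{d-1}$, so $\mu_K$ defines a $d$-dimensional family as in §2. Its log-partition function is

$$A_K(\beta,\zeta)=g(\beta,rs)+\log\Big(e^{L(\zeta)}+\sum_ke^{K(u_k\cdot\zeta-b_k)}\Big).$$

Under each member, $y$ is independent of $\xi$ and is a truncated Gaussian with $\gamma=rs$. We use the conjugate prior with $\alpha=1$ and $\theta_\pi=(0,\Lambda\mathbf e)$.

**Lemma 6.** *Let $K\to\infty$.*

*(i) Each $\theta\in(-1,1)\times\mathbb R^{d-1}$ is eventually a mean parameter. Its natural parameters $\eta_K$ stay bounded, and every limit point maximises $J(\eta)=\eta\cdot\theta-g(\beta,rs)-L(\zeta)$ over $\mathbb R\times B$. The probability of a wall under $p_\theta$ tends to zero.*

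*(ii) The joint law of $(\beta,\zeta)$ and finitely many real observations converges in total variation. In the limit, the prior density is proportional to $e^{\Lambda s-g(\beta,rs)-L(\zeta)}1_B(\zeta)$, and $\xi$ has law $e^{\zeta\cdot\xi-L(\zeta)}\nu(d\xi)$.*

*Proof.* Put $J_K(\eta)=\eta\cdot\theta-A_K(\eta)$. Then $J_K=J+\log(1-q_K)$, where $q_K(\eta)$ is the probability of a wall. On $\mathbb R\times\operatorname{int}B$ we have $q_K\to0$. Off $\mathbb R\times B$ we have $J_K\to-\infty$ locally uniformly.

Since $B$ is compact, $\max_k(u_k\cdot\zeta-b_k)$ grows linearly in $\|\zeta\|$. Together with $g(\beta,rs)\ge g(\beta,0)-r|s|$, this gives

$$J_K(\eta)\le C'-c'\|\eta\|\qquad\text{for all large }K,\tag{9}$$

where $c',C'>0$ may depend on $\theta$ and the fixed data, but not on $K$.

Hence $J_K$ has a maximiser $\eta_K$, and $\nabla A_K(\eta_K)=\theta$. Comparison with interior points gives $\liminf J_K(\eta_K)\ge\max_{\mathbb R\times B}J$. By (9) the $\eta_K$ are bounded, and their limit points must lie in $\mathbb R\times B$. The identity $J_K=J+\log(1-q_K)$ then forces each limit point to be a maximiser, and forces $q_K(\eta_K)\to0$. This proves (i).

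Part (ii) follows by dominated convergence, using (9) at $\theta=\theta_\pi$. ∎

**Reduction to one coordinate.** Let $(x_*,s_*)$ be the mean of $y$ and the value of $s$ under the true parameter. Let $(x_j,s_j)$ be the fitted values after $j\ge n$ real and synthetic observations. By (2) and (3), the expected variances of the first coordinate under $\pi_n$ and $Q_n$ are

$$S_B=\frac{\mathbb Ev(x_*,rs_*)}{n+1},\qquad S_M=\sum_{j\ge n}\frac{\mathbb Ev(x_j,rs_j)}{(j+2)^2}.\tag{10}$$

Both are at most $1/(n+1)$.

Once $K$ is fixed, halve the first coordinate and shrink the others until their joint norm is at most $\tau\le1/2$. The family now lies in the unit ball. Both posteriors are equivariant under this linear map, so

$$\varepsilon_n^2\ge\frac{S_B}4,\qquad \mathbb E\operatorname{tr}\operatorname{Cov}(Q_n)\le\frac{S_M}4+\frac{\tau^2}n,\qquad \mathbb EW_2^2(Q_n,\pi_n)\ge\frac{(\sqrt{S_B}-\sqrt{S_M})^2}4.\tag{11}$$

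The last bound uses Minkowski's inequality and the fact that $W_2$ dominates the difference of standard deviations. We may take $\tau$ as small as we like.

### B.5 Proof for Theorem 2

Put $m=d-2$, $\nu=\delta_0$, $\Lambda=m/2$ and

$$B=\{\zeta:\ s\ge0,\ |\zeta_i|\le1-s\text{ for }2\le i\le m+1\}.$$

Both choices of $r$ below satisfy $r\le m/8$ when $n_0$ is large.

**The limiting chain.** For a history without walls, put $x_j=\sum_{l\le j}y_l/(j+1)$ and $w_j=\sum_{l\le j}y_l^2/(j+1)$. The objective in Lemma 6(i) is

$$J=\beta x_j+\Big(\frac m{2(j+1)}-rw_j\Big)s-g(\beta,rs).$$

It is strictly concave in $(\beta,s)$, so these two coordinates of $\eta_K$ converge. Thus each transition kernel converges in total variation at every history without walls. By Lemma 6(ii) and induction, so does the law of every finite history.

Since $v\le1$, dominated convergence applies to both quantities in (10). It therefore suffices to bound them for the limiting chain and then take $K$ large.

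After maximising over $\beta$, the derivative of $J$ in $s$ is $m/(2(j+1))-r(w_j-x_j^2-v(x_j,rs))$. So in the limiting chain $s_j\in[0,1]$, and

$$s_j=1\quad\text{whenever}\quad(j+1)\,r\,\big(w_j-x_j^2-v(x_j,r)\big)\le m/2.\tag{12}$$

**The prior.** The density of $s_*$ on $[0,1]$ is proportional to

$$(1-s)^me^{ms/2}\int e^{-g(\beta,rs)}d\beta.$$

By (8), its logarithmic derivative is at most $-m/2+r\le-m/4$. Comparison with an exponential law gives $\mathbb Es_*\le4/m$, and so $\mathbb P(rs_*\le1)\ge1/2$. By (P),

$$\mathbb P(x_*\in I)\ge c_0/2,\qquad\mathbb Ev(x_*,rs_*)\ge c_0^2/2.\tag{13}$$

In particular, $\varepsilon_j^2\asymp1/j$ for all $j$.

**Part (ii).** Take $r=\sqrt{m/n}$. Since $w_j\le1$, (12) gives $s_j=1$ whenever $j+1\le m/(2r)$. For those $j$, (8) bounds the variance by $1/(2r)$. Therefore

$$S_M\le\frac1{2rn}+\frac{2r}m=\frac5{2\sqrt{mn}}.$$

With (11), this proves the variance bound. The Wasserstein bound follows from

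$$\big(\mathbb EW_2^2(Q_n,\pi_n)\big)^{1/2}\ge\varepsilon_n-\big(\mathbb E\operatorname{tr}\operatorname{Cov}(Q_n)\big)^{1/2}.$$

**Part (i).** Take $r^2=\min\{1,c_0m/(80n)\}$. By increasing $n_0$, we can make $r\sqrt n$ exceed any given absolute constant.

The chain $(x_j)_{j\ge n}$ is a martingale, also conditionally on the true parameter. Hence $\mathbb E(x_j-x_*)^2\le2/n$ for all $j\ge n$. Put $v_*=v(x_*,0)$. By (8), for any random $\gamma\in[0,r]$,

$$\mathbb E\big|x_j^2+v(x_j,\gamma)-x_*^2-v_*\big|\le r+6/\sqrt n\le2r.\tag{14}$$

So every $y_l$, real or synthetic, has a conditional second moment within $2r$ of $x_*^2+v_*$ in $L^1$. Here we condition on the past and the true parameter. Splitting $w_j$ into these conditional moments and a martingale gives

$$\mathbb E|w_j-x_*^2-v_*|\le2r+n^{-1/2}+n^{-1}\le3r.$$

With (14), we obtain $\mathbb E|w_j-x_j^2-v(x_j,r)|\le5r$. For $n\le j<2n$, (12) and Markov's inequality now yield

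$$\mathbb P(s_j\ne1)\le20nr^2/m\le c_0/4.$$

By (13), $\mathbb P(x_*\in I,\ s_j=1)\ge c_0/4$ for these $j$. Since $v$ decreases in $\gamma$, (8) and (P) give, for every $j\ge n$,

$$\mathbb Ev(x_j,rs_j)\le\mathbb Ev(x_*,rs_j)+\frac3{\sqrt n}\le\mathbb Ev_*+\frac3{\sqrt n}-\frac{c_0^2r}4\,1\{j<2n\}.$$

Also $\sum_{n\le j<2n}(j+2)^{-2}\ge1/(9n)$. Thus

$$(n+1)S_M\le\mathbb Ev_*+\frac3{\sqrt n}-\frac{c_0^2r}{36},\qquad(n+1)S_B\ge\mathbb Ev_*-\frac{4r}m.$$

For large $n_0$ it follows that $S_B-S_M\gtrsim r/n$, and so $\sqrt{S_B}-\sqrt{S_M}\gtrsim r/\sqrt n$. By (11),

$$\mathbb EW_2^2(Q_n,\pi_n)\gtrsim r^2/n\asymp\min\{1,d/n\}\,\varepsilon_n^2.\qquad∎$$

### B.6 Proof for Proposition 4

Use B.4 with $r=n$. Put $\Gamma=20n^2$, $R=2\Gamma$ and $M=\lceil e^\Gamma\rceil$. For $1\le i,k\le M$, let

$$\xi^{(k)}=(0,R^k,kR^k),\qquad\zeta^{(i)}=\big(1,\Gamma R^{-i}(i+1),-\Gamma R^{-i}\big).$$

Let $\nu$ be uniform on the $\xi^{(k)}$, and let $B=\operatorname{conv}\{0,\zeta^{(1)},\ldots,\zeta^{(M)}\}$. Three consecutive $\zeta^{(i)}$ are linearly independent, so $B$ has nonempty interior.

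The product $\zeta^{(i)}\cdot\xi^{(k)}=\Gamma R^{k-i}(i+1-k)$ lies in $[0,1]$ for $k<i$ and equals $\Gamma$ for $k=i$. For $k>i$ it is nonpositive and nonincreasing in $k$.

As $\Lambda\to-\infty$, the limiting prior concentrates at $\zeta=0$, and the observed indices $k_1,\ldots,k_n$ become i.i.d. uniform. We can therefore fix $\Lambda$ so that $\mathbb P(rs_*\le1)\ge1/2$ and the event

$$E=\{\text{the }k_l\text{ are distinct and at least }M/n^2\}$$

has probability at least $1-3/n$. By (P), $S_B\gtrsim1/n$.

**The fitted model on $E$.** Write $\zeta\in B$ as $\sum_i\lambda_i\zeta^{(i)}$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=s$. Then

$$\zeta\cdot\xi^{(k)}=\Gamma\lambda_k+P_k-N_k,$$

where $P_k\in[0,1]$, and $N_k\ge0$ is nondecreasing in $k$. Hence $e^{L(\zeta)}\ge(k/M)e^{-N_k}$ for every $k$. On $E$, this gives

$$\sum_l\big(\zeta\cdot\xi^{(k_l)}-L(\zeta)\big)\le\Gamma s+n+2n\log n.$$

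At the vertex $\zeta^{(i)}$ with $i=\max_lk_l$, we have $e^L\le1+e$, so the same sum is at least $\Gamma-2n$. Moving to this vertex with $\beta$ fixed changes the log-likelihood of the $y_l$ by at most $nr=n^2$.

Every maximiser over $\mathbb R\times B$ therefore satisfies

$$\Gamma(1-s)\le3n+2n\log n+n^2\le6n^2,$$

that is, $s\ge0.7$. By Lemma 6, for large $K$, with probability at least $1-4/n$ the MLE exists and has $s_n\ge1/2$. In that case $v(x_n,rs_n)\le1/n$ by (8).

**The MP.** For laws $p,q$ of an observation,

$$\int(y-x_n)^2dq\le2\int(y-x_n)^2dp+8H^2(p,q).$$

On the event just described, Proposition 3 thus gives $\mathbb E[v(x_j,rs_j)\mid z_{1:n}]\le2/n+96/n$ for all $j\ge n$. Off that event, the first coordinate of the MP has variance at most $1/n$.

Summing with the weights $(j+1)^{-2}$ shows that the expected variance of the first coordinate under $Q_n^{\rm ML}$ is $O(n^{-2})$. Rescaling as in B.4 with $\tau^2\le1/(4n)$ completes the proof. ∎
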